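# Gaussian Inference without Smoothing for Monotone Classification Policies in Two Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum score estimation and empirical welfare maximization over linear rules converge at the cube-root rate to a non-Gaussian limit. This paper shows that enlarging the policy class can remove both defects. I maximize the unsmoothed 0–1 criterion over all monotone rules in two continuous covariates. The weights are bounded and the best monotone rule is unique. Near an arc of its boundary, the design and weights are differentiable, and the density-weighted gain crosses zero with positive partial derivatives and Hölder smoothness above 3/2. Then the estimation error, integrated along the arc, is uniformly approximated by a time-changed Brownian motion. Its scale is $n^{-3/8}$ up to logarithms, and its bias is negligible. This gives pivotal intervals and uniform bands for integrals of the optimal policy, such as treated shares. In Manski's model with two regressors, it gives asymptotically normal coefficient estimates that converge faster than the cube-root rate. At smoothness 3/2, the rate is minimax up to logarithms.

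## 1 Introduction

Maximum score estimation (Manski, 1975, 1985), utility-based prediction (Elliott and Lieli, 2013) and empirical welfare maximization (Kitagawa and Tetenov, 2018) all choose a set of covariate values to maximize a weighted count. For linear rules, the discontinuity of this criterion produces the cube-root asymptotics of Kim and Pollard (1990).

Nonparametric policy classes appear harder still. Matzkin (1992) establishes identification and consistency under shape restrictions. Mbakop and Tabord-Meehan (2021) and Kitagawa, Sakaguchi and Tetenov (2021) bound the regret of monotone rules. These results do not provide inference. Liu, Liu, Sasaki and Wan (2025) obtain Gaussian inference by replacing the 0–1 loss with a strictly convex surrogate and estimating its minimizer with an undersmoothed sieve. Their work raises the question studied here: *does Gaussian inference on a nonparametric policy require smoothing at all?*

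For integrals of a monotone policy in two continuous covariates, it does not. Let $\widehat G$ be any maximizer of the original sample criterion over monotone rules. Consider an arc of the optimal boundary on which monotonicity does not bind and the smoothness conditions of Section 5 hold. I prove three results.

1. Integrals of the error of $\widehat G$ along the arc are asymptotically Gaussian, uniformly in the upper limit of integration. They are centered at the truth and have scale $n^{-3/8}$ up to logarithms.
2. Studentized versions are asymptotically pivotal. One version needs only a fixed number of folds, with no bandwidth, sieve order or block length.
3. Up to logarithms, no estimator improves on this rate at smoothness 3/2, and none attains it uniformly below that smoothness.

In particular, suppose the optimal rule is known to be linear. Fitting a monotone rule and then drawing a line through its boundary is more accurate, in order of magnitude, than maximizing the score over lines.

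The main obstacle is bias. The estimated boundary lies within roughly $n^{-1/4}$ of the truth, whereas the theorem needs its average bias to be below $n^{-3/8}$. The key observation is that the estimation problem depends on the covariates only through their ranks. Differentiating this invariance gives an exact identity that bounds the bias by the amount of in-sample overfitting. Applied to small rectangles, the same identity shows that distant parts of the boundary are nearly independent.

| Policy class | Criterion | Limit theory |
|---|---|---|
| Linear | 0–1 | Non-Gaussian: Kim and Pollard (1990) |
| Linear | Kernel-smoothed | Gaussian: Horowitz (1992) |
| Unrestricted | Surrogate on a sieve | Gaussian: Liu et al. (2025) |
| Monotone, two covariates | 0–1 | Gaussian for integrals: this paper |

*Table 1: Relation to the literature.*

Other routes to normality are known. Liu et al. (2026) obtain root-$n$ normality in the linear model under additional restrictions, such as a single index with elliptical covariates. Chen, Chen and Gao (2025) study functionals of sieve plug-in rules. Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019) obtain Gaussian limits and faster rates by averaging a growing number of cube-root estimators. Here a similar averaging occurs inside one estimator, at a scale the researcher does not choose.

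The rule $\widehat G$ can be computed as a level set of a bivariate isotonic regression. Risk bounds for that regression appear in Chatterjee, Guntuboyina and Sen (2018) and Han et al. (2019). Han and Zhang (2020) derive pointwise limits for a different estimator based on rectangles, and Müller et al. (2025) construct conservative inner confidence sets for monotone level sets. I am not aware of a published limit distribution for the functionals considered here.

Several proof ideas have precedents. Block decompositions underlie the univariate central limit theorems of Groeneboom (1985) and Durot (2007). Comparisons of boundary conditions and deformations of the environment are standard for random interfaces (Aizenman and Wehr, 1990; Dembin et al., 2024; Otto, Palmieri and Wagner, 2025). In that language, the bias identity is a Ward identity.

Section 2 gives the setup and Section 3 describes the difficulties. Section 4 relates the estimator to surrogate losses. Section 5 states the results and Section 6 concludes. Proofs are in the appendix.

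## 2 Setup and Examples

Let $Z_i=(X_i,\zeta_i)$, $i=1,\dots,n$, be i.i.d. The policy depends on $X_i\in[0,1]^2$, which has density $p$. The vector $\zeta_i$ collects outcomes, treatments and any other covariates. Choosing action 1 costs $\psi^+(Z_i)\ge0$ and choosing action 0 costs $\psi^-(Z_i)\ge0$. Write
$$\psi_i=\Psi(X_i,\zeta_i):=\psi^-(Z_i)-\psi^+(Z_i).$$

Let $\tau(x)$ be the expected gain from action 1, and put $\mu=p\tau$. With known weights, $\tau(x)=\mathbb E[\psi_i\mid X_i=x]$. Assumption 5.3 allows a small discrepancy so as to cover estimated weights.

A set $G$ is *upper* if $x\in G$ and $x'\ge x$ coordinatewise imply $x'\in G$. Its complement is *lower*. Let $\mathcal G$ be the class of Borel upper subsets of $[0,1]^2$. Define
$$G_*\in\arg\max_{G\in\mathcal G}V(G),\qquad V(G)=\int_G\mu(x)\,dx,$$
$$\widehat G\in\arg\max_{G\in\mathcal G}S(G),\qquad S(G)=\sum_{i=1}^n\psi_i\mathbf 1\{X_i\in G\}.$$
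Any measurable choice of $\widehat G$ is allowed. The *boundary* of $G$ is the nonincreasing function $t\mapsto\inf\{y:(t,y)\in G\}$, set equal to the top of the range when the section is empty. Let $f_*$ and $\widehat f$ be the boundaries of $G_*$ and $\widehat G$.

### 2.1 Example I: Maximum Score

Let $Y_i=\mathbf 1\{g(X_i)+u_i\ge0\}$, where $\operatorname{Median}(u_i\mid X_i)=0$ and $g$ is nondecreasing. With $\psi_i=2Y_i-1$, the set $\{g\ge0\}$ is optimal.

### 2.2 Example II: Expected Utility Maximization with Binary Actions

For a utility $U(a,y,x)$, take $\psi_i=U(1,Y_i,X_i)-U(0,Y_i,X_i)$.

### 2.3 Example III: Welfare Maximization

Take $\psi_i$ to be an inverse-propensity or augmented inverse-propensity score, net of treatment cost. Under unconfoundedness, $G_*$ is the best monotone treatment rule. It need not be the best unrestricted rule.

## 3 Issues

The class $\mathcal G$ is not Donsker. For uniform covariates, the supremum of its empirical process grows like $(\log n)^{3/4}$ (Rhee and Talagrand, 1988). The sample criterion also has no derivative to expand, so the usual argmax and linearization arguments do not apply.

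A heuristic nevertheless suggests the answer. Ignoring logarithms, signal and noise balance on squares of side $n^{-1/4}$. The boundary crosses $n^{1/4}$ such squares. If their errors were independent and centered, the average error would have order
$$n^{-1/4}\big/\sqrt{n^{1/4}}=n^{-3/8}.$$
Neither property is evident. A single optimization links all the squares, and curvature, heteroskedasticity and skewness can each displace the boundary systematically.

## 4 Representative Policy Functions

The estimator can be computed in polynomial time by a minimum cut (Picard, 1976). It can also be computed by the surrogate method of Liu et al. (2025), with monotonicity in place of the sieve. The following fact is classical in isotonic regression (cf. Barlow and Brunk, 1972).

**Proposition 4.1.** *Let $\phi$ be convex and differentiable with $\phi'(0)<0$. If $\widehat g$ minimizes*
$$\sum_i\big[\psi^+(Z_i)\phi(-g(X_i))+\psi^-(Z_i)\phi(g(X_i))\big]$$
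*over nondecreasing Borel functions $g$, then $\{\widehat g\ge0\}$ maximizes $S$ over $\mathcal G$.*

The results below therefore apply to every such surrogate whose minimum is attained.

## 5 Estimation and Inference for the Optimal Policy

### 5.1 Large Sample Theory

Fix $a<b$ and the arc $\Gamma=\{(t,f_*(t)):a\le t\le b\}$. Let $\gamma\in[1/2,1]$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

**Assumption 5.1 (Identification).** The functions $p$ and $\tau$ are bounded, and $G_*$ is unique up to $\mathbb P_X$-null sets.

**Assumption 5.2 (Regular Arc).** The following hold on an open set $\mathcal O\subset(0,1)^2$ containing $\Gamma$.

(i) The gradient of $\mu$ is bounded and $\gamma$-Hölder, $\partial_1\mu\ge c$ and $\partial_2\mu\ge c$. The set $G_*$ agrees almost everywhere with $\{\mu\ge0\}$.

(ii) The density satisfies $p\ge c$. For some measure $\nu$, the pair $(X,\zeta)$ has a density $q$ with respect to $dx\,\nu(d\zeta)$ that is continuously differentiable in $x$, with $|\nabla_xq|\le Cq$.

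**Assumption 5.3 (Weights).** The function $\Psi$ may depend on $n$. It satisfies $|\Psi|\le1$ and
$$\sup_x\big|\mathbb E[\psi_i\mid X_i=x]-\tau(x)\big|\le n^{-(1+\gamma)/4}.$$
On $\mathcal O$, it is continuously differentiable in $x_1$, with $|\partial_1\Psi|\le C$ and $\mathbb E[\psi_i^2\mid X_i=x]\ge c$.

Assumption 5.2(i) says that monotonicity does not bind on $\Gamma$. Away from $\Gamma$, the gain may be discontinuous and the policy class may be misspecified. Assumption 5.2(ii) requires the support of $\zeta$ not to move with $x$ near the arc. In Example I, it follows from part (i), on a smaller neighborhood, if $p$ is positive and continuously differentiable. The bound $|\Psi|\le1$ is a normalization of bounded weights.

Let $h$ be bounded, measurable and $\gamma$-Hölder on $\mathcal O$. The parameter and its estimator are
$$\theta(t)=\int_{G_*\cap\{a\le x_1\le t\}}h(x)\,dx,\qquad \widehat\theta(t)=\int_{\widehat G\cap\{a\le x_1\le t\}}h(x)\,dx,\qquad t\in[a,b].$$
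For $h=p$, $\theta(t)$ is the population share that is treated and has $a\le X_1\le t$. If $h$ depends only on $x_1$, then $\theta(t)$ is a weighted integral of $1-f_*$.

**Theorem 5.1 (Gaussian Approximation).** *Suppose Assumptions 5.1–5.3 hold.*

*(i) For all large $n$,*
$$\sup_t|\mathbb E\widehat\theta(t)-\theta(t)|\le n^{-(1+\gamma)/4}(\log n)^C,\qquad \mathbb E\sup_t|\widehat\theta(t)-\theta(t)|^2\le n^{-3/4}(\log n)^C.$$

*(ii) Suppose also that $\gamma>1/2$ and $h$ is not identically zero on $\Gamma$. There are deterministic numbers $\sigma_n$ with*
$$c\,n^{-3/8}(\log n)^{-2}\le\sigma_n\le n^{-3/8}(\log n)^C,$$
*deterministic continuous nondecreasing maps $\kappa_n$ from $[a,b]$ onto $[0,1]$, and standard Brownian motions $\mathbb B_n$ on an enlarged probability space, such that*
$$\sup_{t\in[a,b]}\left|\frac{\widehat\theta(t)-\theta(t)}{\sigma_n}-\mathbb B_n(\kappa_n(t))\right|\to_p0.$$
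*In particular, $(\widehat\theta(b)-\theta(b))/\sigma_n\to_d\mathcal N(0,1)$.*

*When $h=p$, both parts remain true with $\widehat\theta(t)$ replaced by the sample share $n^{-1}\sum_i\mathbf 1\{X_i\in\widehat G,\ a\le X_{i1}\le t\}$.*

**Remark 1 (Manski's coefficients).** Suppose $f_*(t)=\beta_0+\beta_1t$ on $[a,b]$. Regress $\widehat f(t)$ on $(1,t)$ over this interval. Each coefficient is an affine function of $\widehat\theta(b)$ for some $h$ affine in $x_1$. When $\gamma>1/2$, each is therefore asymptotically normal at rate $n^{3/8}$, up to logarithms. ▲

**Remark 2 (Lipschitz boundaries).** Rules $\{x_2\ge f(x_1)\}$ with $L$-Lipschitz $f$ are upper sets in the coordinates $(x_2+Lx_1,\,x_2-Lx_1)$. The theorem covers this class too, when its assumptions hold in the rescaled coordinates. ▲

**Remark 3 (The whole boundary).** Suppose $\mu\ge0$ on $G_*$ and $\mu\le0$ elsewhere. Let $\Gamma$ be the entire boundary, running from edge to edge, and let the assumptions hold on a relatively open neighborhood of it. Then the conclusions for $\widehat\theta(b)-\theta(b)$ hold for $\int_{\widehat G}h-\int_{G_*}h$. This includes the total treated share. ▲

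### 5.2 Uniform Inference

The scale $\sigma_n$ can be estimated from the roughness of $\widehat f$. Divide $[a,b]$ into $k=2^{\lfloor(\log_2n)/5\rfloor}$ equal blocks with midpoints $t_j$. Let $F_j$ be the integral of $\widehat f$ over block $j$. For known $h$, set
$$\widehat\sigma^2=\frac16\sum_{j=2}^{k-1}h\big(t_j,\widehat f(t_j)\big)^2\,(F_{j-1}-2F_j+F_{j+1})^2.$$

A second method needs no block length and also applies to sample shares. Split the data into a fixed number $m\ge2$ of equal folds. Compute $\widehat\theta_{(1)},\dots,\widehat\theta_{(m)}$ separately on the folds. Let $\bar\theta$ be their average, and let $\widehat s^{\,2}$ be the sample variance of their values at $b$.

**Theorem 5.2 (Pivotal Inference).** *Suppose the conditions of Theorem 5.1(ii) hold. Let $\mathbb B$ be a standard Brownian motion independent of $\chi^2_{m-1}$.*

*(i) We have $\widehat\sigma/\sigma_n\to_p1$. Consequently,*
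$$\frac{\widehat\theta(b)-\theta(b)}{\widehat\sigma}\to_d\mathcal N(0,1),\qquad \sup_t\frac{|\widehat\theta(t)-\theta(t)|}{\widehat\sigma}\to_d\sup_{[0,1]}|\mathbb B|.$$

*(ii) For the fold estimators,*
$$\frac{\sqrt m\,(\bar\theta(b)-\theta(b))}{\widehat s}\to_d t_{m-1},\qquad \sup_t\frac{\sqrt m\,|\bar\theta(t)-\theta(t)|}{\widehat s}\to_d\frac{\sup_{[0,1]}|\mathbb B|}{\sqrt{\chi^2_{m-1}/(m-1)}}.$$

Thus $\widehat\theta(b)\pm1.96\,\widehat\sigma$ is an asymptotic 95% interval, and $\widehat\theta(\cdot)\pm2.24\,\widehat\sigma$ is an asymptotic 95% uniform band.

**Remark 4 (Estimated weights).** Suppose the weights are estimated on an independent sample and satisfy Assumption 5.3 with probability tending to one. The pivotal limits then hold by conditioning, since they hold along every deterministic sequence of admissible weights. For augmented inverse-propensity scores, the conditional bias is controlled by a product of nuisance errors. It vanishes when the propensity score is known. ▲

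### 5.3 Optimality

For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ consist of the binary choice distributions with uniform $X$ for which $\tau(x)=\mathbb E[2Y-1\mid X=x]$ satisfies the following conditions:

- $|\tau|\le3/4$, and both partial derivatives lie in $[1/4,1]$;
- $\nabla\tau$ is $\gamma$-Hölder with constant at most one;
- the zero set of $\tau$ is the line $x_1+x_2=1+\beta$, for some $|\beta|\le1/8$.

These are linear Manski models. Let $\widehat\beta=2\int_{1/4}^{3/4}\widehat f(t)\,dt-1/2$.

**Theorem 5.3 (Rate and Smoothness Threshold).** *For all large $n$,*
$$\sup_{\mathcal P_{1/2}}\mathbb E|\widehat\beta-\beta|\le n^{-3/8}(\log n)^C,\qquad \inf_{\widetilde\beta}\sup_{\mathcal P_\gamma}\mathbb E|\widetilde\beta-\beta|\ge c\,n^{-(1+\gamma)/(3+2\gamma)}.$$

The lower bound uses the argument of Horowitz (1993). Its exponent is $3/8$ at $\gamma=1/2$ and is smaller for $\gamma<1/2$. The new statement is that the unsmoothed estimator attains it, up to logarithms, at the threshold. For $\gamma>1/2$, a suitably tuned smoother can be faster.

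## 6 Conclusion

Along a regular arc, the 0–1 criterion over monotone rules in two continuous covariates supports Gaussian inference on integrals of the policy. The flexibility of the class makes errors on distant parts of the boundary nearly independent, and rank invariance keeps their average nearly unbiased.

The results do not cover pointwise inference, discrete policy covariates, or portions of the boundary where monotonicity binds. They do not determine the logarithmic factor in $\sigma_n$. With $d\ge3$ covariates, overfitting can be of order $n^{-1/d}$, and the present argument no longer makes the bias negligible.

# Appendix

## A Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The variables below have moments at most polynomial in $n$, so exceptional events contribute negligibly to expectations. Write $\widetilde O(x)$ for a quantity bounded by $x(\log n)^C$, and $|U|$ for length or area. Put
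$$\rho=n^{-1/4}(\log n)^4.$$

By Assumption 5.2 and the implicit function theorem, $f_*$ is $C^{1,\gamma}$ on an interval slightly larger than $[a,b]$. There, $-C\le f_*'\le-c$ and $\mu(t,f_*(t))=0$. Fix $r_0>0$ so small that all local rectangles used below lie in $\mathcal O$.

### A.1 Proof for Section 4

**Proof of Proposition 4.1.** Let $G=\{\widehat g\ge0\}$, and let $d_i$ be the derivative of the $i$th loss at $\widehat g(X_i)$. On the sample points, adding a small multiple of $\mathbf 1_G$ of either sign preserves monotonicity. So does adding a positive multiple of $\mathbf 1_{G'}$ for any $G'\in\mathcal G$. Hence $\sum_id_i(\mathbf 1_{G'}-\mathbf 1_G)(X_i)\ge0$.

By convexity, $d_i\ge\phi'(0)\psi_i$ on $G$ and $d_i\le\phi'(0)\psi_i$ off $G$. Therefore $\phi'(0)\{S(G')-S(G)\}\ge0$. ∎

### A.2 Localization

For an i.i.d. sample or a Poisson process, let $N(\varphi)$ be the sum of $\varphi$ over the points minus its integral against the intensity measure.

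**Lemma A.1.** *Suppose the covariate intensity is at most $Cn$. Fix $|\varphi|\le1$ and a rectangle $H\subset[0,1]^2$. Then w.o.p. every upper or lower subset $U$ of $H$ satisfies*
$$|N(\varphi\mathbf 1_U)|\le\big(1+\sqrt{n|U|}\big)(\log n)^6.$$
*The probability bound is uniform in $\varphi$ and $H$.*

**Proof.** By symmetry, consider lower sets. Let $M=n|H|$, and let $j_0\ge0$ be minimal with $4^{j_0}\ge M$. Divide $H$ into a $2^j\times2^j$ grid, and let $U_j$ be the union of the cells contained in $U$.

There are at most $\exp(C2^j)$ possible sets $U_j$. The remainder $U\setminus U_j$ is covered by one cell on each diagonal, namely the first cell outside $U_j$. This cover is determined by $U_j$ and has area at most $2^{1-j}|H|$.

Apply Lemma B.1 with $x=C2^j+(\log n)^2$ to $U_0$, to all differences $U_{j+1}\setminus U_j$ with $j<j_0$, and to the point counts of all covers at level $j_0$. Each contribution is at most $C(1+\sqrt M)(\log n)^2$. Thus w.o.p.
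$$\sup_U|N(\varphi\mathbf 1_U)|\le C\big(1+\sqrt{n|H|}\big)(\log n)^3.\tag{A.1}$$

Next cut both sides of $H$ at distances $2^{-j}$, $j\le\log_2n$, from its lower-left corner. This produces $O((\log n)^2)$ rectangles. Those touching the left or bottom edge have area at most $2/n$. Any other rectangle that meets $U$ has area at most $|U|$, because $U$ contains everything below and to the left of it. Apply (A.1) to each rectangle and sum. ∎

Call an interval *dyadic* if it arises from $[a,b]$ by repeated halving and has length between $\rho\log n$ and $r_0$. For a dyadic $I=[s,t]$, define the raised and lowered rectangles
$$Q_I^\pm=I\times[f_*(t)\pm\rho,\ f_*(s)\pm\rho].$$

A *local model* on such a rectangle is a marked Poisson process with intensity $n\tilde q(x,\zeta)\,dx\,\tilde\nu(d\zeta)$ and weights $\tilde\Psi$. Both functions are continuously differentiable in $x_1$ and satisfy
$$\int\tilde q\,d\tilde\nu\le C,\qquad|\partial_1\tilde q|\le C\tilde q,\qquad|\tilde\Psi|\le1,\qquad|\partial_1\tilde\Psi|\le C,$$
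$$\int\tilde\Psi\tilde q\,d\tilde\nu=\mu+e,\qquad\|e\|_\infty\le n^{-1/4}.$$
Its maximizers are the upper subsets of the rectangle with the largest total weight. Total weight is additive and there are finitely many points. Hence maximizers are closed under unions and intersections, and a smallest and a largest one exist.

**Lemma A.2.** *W.o.p., $|\widehat f-f_*|<\rho$ on $[a,b]$. There are also constants $C_1\ge1$ and $C_2$ such that, in any local model on $Q_I^\pm$, w.o.p. the boundary $f$ of every maximizer satisfies:*

- *$|f-f_*|<\rho$ at distance at least $C_1\rho$ from the ends of $I$;*
- *$|f-f_*|\le C_2\rho$ throughout $I$.*

**Proof.** Let $H\subset\mathcal O$ be a rectangle whose lower-left corner $x$ has $\mu(x)\ge0$. Then $\mu(z)\ge c|z-x|$ on $H$, so $\int_U\mu\ge c|U|^{3/2}$ for $U\subset H$. By Lemma A.1, w.o.p. every lower subset $U$ of $H$ has total weight at least
$$cn|U|^{3/2}-n^{3/4}|U|-\big(1+\sqrt{n|U|}\big)(\log n)^6.\tag{A.2}$$
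For fixed $c'>0$ and large $n$, this is positive whenever $|U|\ge c'\rho^2$. A union bound covers any polynomial number of rectangles.

Let $G$ be a local maximizer in $Q=Q_I^\pm$. Suppose $f(u)\ge f_*(u)+\rho$ at a point at least $C_1\rho$ from the ends. For large $C_1$ and small $c$, the rectangle
$$[u-c\rho,u]\times[f_*(u)+\rho/2,\ f_*(u)+\rho)$$
lies in $Q$, above the true boundary, and outside $G$. Choose $x\in n^{-1}\mathbb Z^2$ in it, next to its lower-left corner, and let $H=\{z\in Q:z\ge x\}$. By (A.2), $H\setminus G$ has positive weight. Thus $G\cup H$ is strictly better than $G$, a contradiction. Downward deviations are symmetric. The bound near the ends follows from monotonicity and the vertical limits of $Q$.

For $\widehat G$, Lemma A.1 gives $\sup_G|S(G)/n-V(G)|=o(1)$ w.o.p. The class $\mathcal G$ is compact in $L_1$ by Helly's theorem, so uniqueness gives $\mathbb P_X(\widehat G\triangle G_*)=o(1)$ w.o.p. Since $p\ge c$ on $\mathcal O$, monotonicity then makes $\widehat f-f_*$ uniformly $o(1)$ on an interval slightly larger than $[a,b]$.

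It follows that, for $x$ chosen as above, $\{z\ge x\}\setminus\widehat G$ lies in $x+[0,r_0]^2\subset\mathcal O$. The same contradiction applies. ∎

### A.3 The Bias Identity

**Lemma A.3.** *Let $w$ be $\gamma$-Hölder. In a local model on $Q_I^\pm$, let $f$ be the boundary of the smallest or the largest maximizer. Then*
$$\mathbb E\int_Iw(f-f_*)\,dt=-B+\widetilde O\big(\rho^2+|I|\rho^{1+\gamma}\big),\qquad|B|\le C\|e\|_\infty|I|.$$
*If $w\ge c$ on $I$ and $e\ge e_0>0$, then $B\ge c'e_0|I|$.*

**Proof.** Write $Q$ for the rectangle, $\Xi$ for the process, $G=G(\Xi)$ for the maximizer, and $F(\Xi)$ for its total weight. Let $E$ be the part of $I$ within $2C_1\rho$ of its ends.

Put $v_0(t)=w(t)/\partial_1\mu(t,f_*(t))$. Mollify $v_0$ at scale $\rho$. Multiply the result by a smooth cutoff that vanishes within $C_1\rho$ of the ends and equals one off $E$. This gives a bounded smooth function $v$ with
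$$|v-v_0|\le C\rho^\gamma\ \text{ off }E,\qquad|v|+|v'|\le C\chi,\qquad\chi:=\rho^{\gamma-1}+\rho^{-1}\mathbf 1_E.$$

*Step 1: Invariance.* For small $|s|$, the map $T_s(x)=(x_1+sv(x_1),x_2)$ is an order isomorphism of $Q$. Define
$$q_s(x,\zeta)=\tilde q(T_sx,\zeta)\{1+sv'(x_1)\},\qquad\Psi_s(x,\zeta)=\tilde\Psi(T_sx,\zeta).$$
The map $T_s$ carries the model $(q_s,\Psi_s)$ to the original model, so the two have the same expected maximum. Let $\mathbb E_s$ denote expectation under intensity $nq_s$. Since $G(\Xi)$ is always feasible, the function
$$s\longmapsto\mathbb E_s\Big[F(\Xi)+\sum_{z\in\Xi}(\Psi_s-\tilde\Psi)(z)\mathbf 1\{x\in G(\Xi)\}\Big],\qquad z=(x,\zeta),$$
is maximized at $s=0$.

The derivatives of $q_s$ and $\Psi_s$ at zero are $\dot q=\partial_1(v\tilde q)$ and $\dot\Psi=v\,\partial_1\tilde\Psi$. Total intensity does not change with $s$, so $\int\dot q=0$ and the likelihood ratio is $\prod_{z\in\Xi}(q_s/\tilde q)(z)$. For fixed $n$, its difference quotients are dominated by an exponential of the number of points. We may therefore differentiate under the expectation. Mecke's formula (Lemma B.2) gives
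$$0=n\int\dot q(z)\,\mathbb E[F(\Xi+\delta_z)-F(\Xi)]\,dz+\mathbb E\sum_{z\in\Xi}\dot\Psi(z)\mathbf 1\{x\in G\},\tag{A.3}$$
where $dz=dx\,\tilde\nu(d\zeta)$.

*Step 2: The gain from reoptimizing.* Define
$$\Lambda(z)=F(\Xi+\delta_z)-F(\Xi)-\tilde\Psi(z)\mathbf 1\{x\in G(\Xi)\}.$$
Each of $G(\Xi)$ and $G(\Xi+\delta_z)$ is feasible for the other's problem. Hence
$$0\le\Lambda(z)\le\tilde\Psi(z)\big[\mathbf 1\{x\in G(\Xi+\delta_z)\}-\mathbf 1\{x\in G(\Xi)\}\big].$$
Because $\Lambda\ge0$ and $|\dot q|\le C\chi\tilde q$, a second use of Mecke's formula yields
$$\Big|n\int\dot q\,\mathbb E\Lambda\,dz\Big|\le Cn\int\chi\tilde q\,\mathbb E\Lambda\,dz\le C\,\mathbb EN(\chi\tilde\Psi\mathbf 1_G).$$
Also, $\int(\dot q\tilde\Psi+\tilde q\dot\Psi)\,d\tilde\nu=\partial_1\{v(\mu+e)\}$. Substituting into (A.3),
$$n\Big|\mathbb E\int_G\partial_1\{v(\mu+e)\}\,dx\Big|\le C\,\mathbb EN(\chi\tilde\Psi\mathbf 1_G)+|\mathbb EN(\dot\Psi\mathbf 1_G)|.$$

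Since $|Q|\le C|I|^2$, Lemma A.1 bounds the last term, and the contribution of the constant part of $\chi$, by $\widetilde O(\rho^{\gamma-1}\sqrt n\,|I|)$.

For the part on $E$, subtract the mean-zero variable obtained by replacing $G$ with $G_*\cap Q$. By Lemma A.2, these two sets differ over $E$ only inside two fixed rectangles of area $O(\rho^2)$, w.o.p. This part therefore contributes $\rho^{-1}\widetilde O(\sqrt n\,\rho)$. As $n^{-1/2}\le\rho^2$,
$$\mathbb E\int_G\partial_1\{v(\mu+e)\}\,dx=\widetilde O\big(\rho^2+|I|\rho^{1+\gamma}\big).\tag{A.4}$$

*Step 3: Evaluating the integral.* Integration along horizontal lines gives $\int_{G_*\cap Q}\partial_1(v\mu)=0$, because $\mu$ vanishes on $\Gamma$ and $v$ vanishes at the ends of $I$. Within $C\rho$ of $\Gamma$, the function $\partial_1(v\mu)=v'\mu+v\,\partial_1\mu$ equals $w(x_1)+O(\rho^\gamma)$ off $E$ and is bounded on $E$. Hence w.o.p.
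$$\int_G\partial_1(v\mu)\,dx=-\int_Iw(f-f_*)\,dt+O\big(\rho^2+|I|\rho^{1+\gamma}\big).$$

Let $x_G(y)$ be the left endpoint of the horizontal section of $G$ at height $y$, or the right end of $I$ if the section is empty. Then
$$\mathbb E\int_G\partial_1(ve)\,dx=-B,\qquad B:=\mathbb E\int v(x_G(y))\,e(x_G(y),y)\,dy.$$
Together with (A.4), this proves the expansion. The range of $y$ has length $O(|I|)$, which bounds $|B|$.

If $w\ge c$, then $v\ge0$ everywhere and $v\ge c'$ on the middle half of $I$. By Lemma A.2, w.o.p. the heights $y$ for which $x_G(y)$ lies in that half have measure at least $c|I|-2\rho$. This proves the lower bound on $B$. ∎

### A.4 Approximation by Independent Blocks

Let $\varepsilon=n^{-1/2}\log n$. Extend the sample to an infinite i.i.d. sequence. Let $\Xi$ be its first $N_1$ points and $\Xi'$ the next $N_2$, where $N_1,N_2$ are independent Poisson variables with means $n(1-\varepsilon)$ and $2n\varepsilon$. These are independent Poisson processes, and w.o.p. $N_1\le n\le N_1+N_2$.

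Give points of $\Xi$ their original weights. Define $S^+$ by giving points of $\Xi'$ weight $-1$, and $S^-$ by giving them weight $+1$. Then w.o.p.
$$S^+(U)\le S(U)\le S^-(U)\quad\text{for all }U.$$
Both criteria define local models with $\|e\|_\infty\le C\rho^{1+\gamma}$.

Let $G_I^+$ be the smallest maximizer of $S^+$ in $Q_I^+$, and let $G_I^-$ be the largest maximizer of $S^-$ in $Q_I^-$. Denote their boundaries by $f_I^\pm$. For a $\gamma$-Hölder weight $w$, put
$$A_I=\int_Iw(f_I^+-f_*)\,dt,\qquad\Delta_I=\int_I(f_I^+-f_I^-)\,dt.$$
These variables depend only on Poisson points with $x_1\in I$. They are therefore independent across nonoverlapping intervals. Lemma A.3 gives
$$|\mathbb EA_I|+|\mathbb E\Delta_I|=\widetilde O\big(\rho^2+|I|\rho^{1+\gamma}\big).\tag{A.5}$$

**Lemma A.4.** *W.o.p., for all dyadic $J\subset I$,*
$$f_J^-\le f_I^-\le\widehat f\le f_I^+\le f_J^+\quad\text{on }J.$$

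**Proof.** Let $I=[s,t]$, and take the upper closure of $G_I^+$ in the unit square. Each added point satisfies either $x_1\ge s$ and $x_2>f_*(s)+\rho$, or $x_1>t$ and $x_2\ge f_*(t)+\rho$. By Lemma A.2, all such points already belong to $\widehat G$.

Comparing $\widehat G$ with its union with this closure gives $S(G_I^+\setminus\widehat G)\le0$. Hence $S^+(G_I^+\setminus\widehat G)\le0$, so $G_I^+\cap\widehat G$ also maximizes $S^+$ in $Q_I^+$. By minimality, $G_I^+\subset\widehat G$. Since $\widehat f$ is also below the top of $Q_I^+$, we obtain $\widehat f\le f_I^+$.

The same argument, with $(Q_I^+,G_I^+)$ in place of $([0,1]^2,\widehat G)$, gives $f_I^+\le f_J^+$. At an endpoint shared by $J$ and $I$, no points are added. At any other endpoint of $J$, Lemma A.2 applies. The lower inequalities are symmetric. ∎

**Lemma A.5.** *For each dyadic length $\ell$,*
$$\omega_\ell^2:=\sum_{|I|=\ell}\mathbb E\Delta_I^2=\widetilde O(\rho^3)\big\{(\rho/\ell)^{1/2}+\rho^{\gamma-1/2}\ell^{1/2}\big\}.$$

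**Proof.** If $\ell\le\rho(\log n)^3$, the claim follows from the bound $|\Delta_I|\le C\rho\ell$, which holds w.o.p.

Otherwise, divide $I$ into dyadic intervals $J$ of length $r\asymp\sqrt{\rho\ell}$. By Lemma A.4, $0\le\Delta_I\le\sum_J\Delta_J$ w.o.p. The summands are independent and lie in $[0,C\rho r]$ w.o.p. Truncate them to this range, and use (A.5) and Bernstein's inequality. Since $\gamma\ge1/2$, w.o.p.
$$\Delta_I=\widetilde O\big(\ell\rho^2/r+\ell\rho^{1+\gamma}+\rho r\big)=\widetilde O\big(\rho^{3/2}\ell^{1/2}\big).$$
Multiplying this bound by the first-moment bound (A.5) bounds $\mathbb E\Delta_I^2$. Sum over the $O(1/\ell)$ intervals. ∎

Choose a dyadic length $R\asymp\rho(\log n)^K$, where $K$ is a large constant. The logarithmic exponents in Lemmas A.1–A.5 do not depend on $K$. Call intervals of length $R$ *leaves*, and define
$$\sigma_n^2=\sum_{J\text{ leaf}}\operatorname{Var}(A_J).$$

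**Lemma A.6.** *We have $\sigma_n^2\le C\rho^2R$. If $w\not\equiv0$ and $K$ is large enough, then $\sigma_n^2\ge c/(n\rho)$.*

**Proof.** The upper bound holds because $|A_J|\le C\rho R$ w.o.p.

For the lower bound, change the sign of $w$ if necessary, so that $w\ge c$ on at least $c/R$ leaves. Fix such a leaf $J$. Multiply the intensity of $\Xi$ by $1+\vartheta\Psi$, where $\vartheta=(n\rho R)^{-1/2}$. The result is a local model with
$$e=\vartheta(1-\varepsilon)\,p\,\mathbb E[\psi^2\mid X=\cdot\,]+O(\rho^{1+\gamma})\ge c\vartheta.$$
Note that $\vartheta R\asymp n^{-1/2}(\log n)^{K/2}$. For large $K$, Lemma A.3 and (A.5) therefore give
$$|\mathbb E_\vartheta A_J-\mathbb EA_J|\ge c\vartheta R-\widetilde O(\rho^2)\ge c'\vartheta R.$$

Define $A_J'$ like $A_J$, but maximize only over boundaries within $C_2\rho$ of $f_*$. By Lemma A.2, $A_J'=A_J$ w.o.p. under both laws. The variable $A_J'$ depends only on points in a strip of area $O(\rho R)$.

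By Lemma B.2, the likelihood ratio for that strip has second moment at most $\exp(Cn\vartheta^2\rho R)=O(1)$. Cauchy–Schwarz then gives
$$\operatorname{Var}(A_J')\ge c(\vartheta R)^2=cR/(n\rho).$$
Sum over these leaves. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 5.1.** Take $w(t)=-h(t,f_*(t))$. By Lemma A.2, w.o.p. and uniformly in $t$,
$$\widehat\theta(t)-\theta(t)=\int_a^tw(\widehat f-f_*)\,du+O(\rho^{1+\gamma}).$$
Rounding $t$ down to a leaf endpoint changes the integral by $O(\rho R)$. For such an endpoint, let $\mathcal M_t$ be the maximal dyadic intervals in $[a,t]$. There are at most $C$ of each length. By Lemma A.4, w.o.p.
$$\Big|\int_Iw(\widehat f-f_*)\,du-A_I\Big|\le C\Delta_I.\tag{A.6}$$
Summing (A.5) and (A.6) over $\mathcal M_t$ proves the bias bound.

If $|I|>R$ and $I',I''$ are its halves, put $D_I=A_{I'}+A_{I''}-A_I$. Lemma A.4 gives $|D_I|\le C(\Delta_{I'}+\Delta_{I''})$ w.o.p. With a bar denoting centering, telescoping yields
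$$\sum_{I\in\mathcal M_t}\bar A_I=\sum_{J\subset[a,t],\ J\text{ leaf}}\bar A_J-\sum_{\ell>R}\ \sum_{I\subset[a,t],\ |I|=\ell}\bar D_I.\tag{A.7}$$

At each level, the $\bar D_I$ are independent. Doob's inequality bounds the $L_2$ norm of their maximal partial sum by $C\omega_{\ell/2}$. Also, $\|\max_{|I|=\ell}|\Delta_I|\|_2\le\omega_\ell$. Therefore
$$\Big\|\sup_t\Big|\widehat\theta(t)-\theta(t)-\sum_{J\subset[a,t],\ J\text{ leaf}}\bar A_J\Big|\Big\|_2\le C\sum_{\ell\ge R}\omega_\ell+\widetilde O(\rho^{1+\gamma})+C\rho R.\tag{A.8}$$
Summing the two geometric series from Lemma A.5,
$$\sum_{\ell\ge R}\omega_\ell=\widetilde O(\rho^{3/2})\big\{(\log n)^{-K/4}+\rho^{(\gamma-1/2)/2}\big\}.\tag{A.9}$$
Together with Doob's inequality for the leaves and the upper bound in Lemma A.6, this proves (i).

Under the conditions of (ii), Lemma A.6 gives the stated bounds on $\sigma_n$. The logarithmic exponent hidden in (A.9) does not depend on $K$. For large $K$, the right side of (A.8) is thus $o(\sigma_n)$. Moreover,
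$$\sum_J\mathbb E\bar A_J^4\le C\rho^4R^3=o(\sigma_n^4).$$
Let $\kappa_n$ linearly interpolate the cumulative variances of the leaves, divided by $\sigma_n^2$. Lemma B.3 and the uniform continuity of Brownian motion prove (ii).

Finally, $\widehat G\cap\{a\le x_1\le t\}$ is a difference of two nested upper sets. By Lemma A.1, its sample and population shares differ by $\widetilde O(n^{-1/2})$, uniformly in $t$ and w.o.p. ∎

**Proof of Remark 3.** Let $H=\{z\ge x\}$, where $x$ lies on $\Gamma$ or within $C\rho$ above it. Shrinking a lower subset $U$ of $H$ toward $x$ shows that
$$|U\cap(x+[0,r_0]^2)|\ge r_0^2|U|.$$
Since $\mu\ge0$ on $H$, (A.2) holds for $H$ itself. Thus $|H\setminus\widehat G|\le\rho^2$ w.o.p., and the analogous statement holds for lower quadrants. The argument of Lemma A.2 gives $|\widehat f-f_*|<\rho$ on $[a+C_1\rho,b-C_1\rho]$. Run the preceding proof on this interval.

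The quadrants at the two endpoints of $\Gamma$ cover the complement of its bounding rectangle. The part of $\widehat G\triangle G_*$ outside that rectangle therefore has area $O(\rho^2)$. By monotonicity, so does the part inside it over the two omitted end intervals. ∎

**Proof of Theorem 5.2.** (i) The blocks are dyadic intervals of length $\ell\asymp n^{-1/5}$. Let $\xi_j$ be the sum of $\bar A_J$ over the leaves in block $j$, computed with weight one. Take $K$ large enough for both weights. Write
$$F_j=\int_{\text{block }j}f_*\,dt+\xi_j+\eta_j.$$
Apply (A.5)–(A.7) within each block and use Minkowski's inequality. This gives
$$\Big(\sum_j\mathbb E\eta_j^2\Big)^{1/2}\le C\sum_{\ell'\ge R}\omega_{\ell'}+\ell^{-1/2}\widetilde O\big(\rho^2+\ell\rho^{1+\gamma}\big)=o(\sigma_n).$$

The second differences of the block integrals of $f_*$ are $O(\ell^{2+\gamma})$. Their Euclidean norm is $O(\ell^{3/2+\gamma})=O(n^{-2/5})$. Also, $h(t_j,\widehat f(t_j))=-w(t_j)+O(\rho^\gamma)$ w.o.p., and $\mathbb E\xi_j^2\le C\rho^2R\ell$. By the triangle inequality, $\widehat\sigma=\widetilde\sigma+o_p(\sigma_n)$, where
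$$\widetilde\sigma^2=\frac16\sum_{j=2}^{k-1}w(t_j)^2(\xi_{j-1}-2\xi_j+\xi_{j+1})^2.$$

The $\xi_j$ are independent and centered, and $|\xi_j|\le C\rho\ell$ w.o.p. The weight $w$ varies by $O(\ell^\gamma)$ over adjacent blocks. Consequently,
$$\mathbb E\widetilde\sigma^2=\sigma_n^2+O(\ell^\gamma\rho^2R),\qquad\operatorname{Var}(\widetilde\sigma^2)\le C\sum_j\mathbb E\xi_j^4\le C(\rho\ell)^2\rho^2R.$$
These errors are $o(\sigma_n^2)$ and $o(\sigma_n^4)$, respectively, so $\widehat\sigma/\sigma_n\to_p1$. The limits follow from Theorem 5.1 because $\kappa_n$ maps onto $[0,1]$.

(ii) The folds share the same scale and time change. Theorem 5.1 approximates their errors by independent Brownian motions. The average of these motions is independent of their deviations from the average. Their sample variance at time one is distributed as $\chi^2_{m-1}/(m-1)$. Both limits follow. ∎

**Proof of Theorem 5.3.** Take $[a,b]=[1/4,3/4]$ and $\mathcal O=(0,1)^2$. The assumptions hold with common constants over $\mathcal P_{1/2}$. The consistency step in Lemma A.2 is also uniform, because $V(G_*)-V(G)\ge c|G\triangle G_*|^2$. The proof of Theorem 5.1(i) therefore gives the upper bound.

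For the lower bound, let $u=x_1+x_2-1$ and $\delta=n^{-1/(3+2\gamma)}$. Let $\varphi$ be smooth, compactly supported and equal to one near zero. Consider
$$\tau_0=u/2,\qquad\tau_1=u/2-c\,\delta^{1+\gamma}\varphi(u/\delta).$$
For small $c$ and large $n$, both define members of $\mathcal P_\gamma$. Their parameters are $0$ and $2c\delta^{1+\gamma}$. The Kullback–Leibler divergence between the two samples is at most $Cn\delta^{3+2\gamma}=C$. Apply Lemma B.4. ∎

## B Auxiliary Results from the Literature

**Lemma B.1 (Bernstein; Boucheron, Lugosi and Massart, 2013, Chapter 2).** *For a sum over independent observations, let $|\varphi|\le1$ and let $v$ be the expected sum of $\varphi^2$. Then*
$$\mathbb P\big(|N(\varphi)|>\sqrt{2vx}+x\big)\le2e^{-x}.$$
*The same bound holds for Poisson sums, by passage to the Poisson limit.*

**Lemma B.2 (Last and Penrose, 2017, Chapters 3–4).** *Let $\Xi$ be a Poisson process with finite intensity $\Pi$. For integrable $H$,*
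$$\mathbb E\sum_{z\in\Xi}H(z,\Xi)=\int\mathbb EH(z,\Xi+\delta_z)\,\Pi(dz).$$
*For bounded $u>-1$, the likelihood ratio of intensity $(1+u)\Pi$ to $\Pi$ is $e^{-\int u\,d\Pi}\prod_{z\in\Xi}(1+u(z))$. Its second moment is $\exp(\int u^2d\Pi)$.*

**Lemma B.3 (consequence of Skorokhod embedding; Kallenberg, 2002, Chapter 14).** *Let $\xi_{nj}$ be centered and independent within rows, with $\sum_j\mathbb E\xi_{nj}^2=1$ and $\sum_j\mathbb E\xi_{nj}^4\to0$. On an enlarged space there are Brownian motions $\mathbb B_n$ such that*
$$\max_k\Big|\sum_{j\le k}\xi_{nj}-\mathbb B_n\Big(\sum_{j\le k}\mathbb E\xi_{nj}^2\Big)\Big|\to_p0.$$

**Lemma B.4 (Tsybakov, 2009, Chapter 2).** *Suppose two laws have Kullback–Leibler divergence at most $C$ and parameters at distance $d$. Then every estimator has expected absolute error at least $de^{-C}/8$ under one of them.*
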